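# Cylindrical Approximation of the φ⁴ Schwinger–Dyson Equation on the Circle: Arbitrary Translation-Invariant Correlators at Zero Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The cylindrical approximation turns a functional differential equation into a finite-dimensional PDE, which a physics-informed neural network can then solve. Miyagawa and Yokota gave convergence guarantees for a class of evolution equations and left the Schwinger–Dyson equation open. We show that, without further constraints on the solution, no such guarantee holds for the φ⁴ Schwinger–Dyson equation on the circle in the Fourier basis.

For every odd degree $m\ge3$, we compute the exact dimension of the solution space, which is $3^{m-O(\log m)}$. We prove that momentum conservation is the only constraint on correlation functions that survives as $m\to\infty$: every normalized, symmetric, translation-invariant family is a coefficientwise limit of correlation functions of exact solutions. In the Euclidean normalization, we also exhibit exact solutions that converge, uniformly on quadratically decaying sampling boxes, to a functional that does not solve the original equation.

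Finally, we show that the original equation is itself flexible. Its entire solutions approximate every cylindrical polynomial uniformly on balls of the complexified Sobolev space $H^s$ if and only if $s\ge-1/2$.

## 1 Introduction

Functional differential equations (FDEs) encode all correlation functions of a random field in a single unknown functional. Prominent examples are the Hopf equation of turbulence and the Schwinger–Dyson equation (SDE) of quantum field theory. The *cylindrical approximation* restricts the input function to the span of $m$ basis functions and produces a PDE in $m$ variables [2, 3]. Miyagawa and Yokota [1] solve this PDE with a physics-informed neural network (PINN), reaching $m=1000$, and prove convergence theorems for evolution equations.

The SDE lies outside those theorems. The authors point out that the approximation applies to it, but that existence, uniqueness and convergence of solutions are unsettled [1, Sec. 5 and App. F.1].

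Finite-dimensional SDEs are known to have unphysical solutions. This alone does not decide the question. The unphysical solutions might differ from the physical one only near the cutoff, or grow so fast with $m$ that no bounded model could represent them. In either case, raising the degree would cure the problem.

We rule out both possibilities for the φ⁴ model on the circle. This is a favorable case for the method, since no renormalization is needed and the physical solutions do converge. We use the Fourier basis with $m=2N+1$ and make three contributions.

1. We count the exact solutions of the approximated SDE. Their correlation functions of order up to $2(N-n)+2$ on the modes $|k|\le n$ are free, apart from momentum conservation. For $n=\lceil N/2\rceil$, this range is optimal up to a constant factor.
2. In the Euclidean normalization, we determine the limit of an explicit sequence of exact solutions. It converges uniformly on sampling boxes of the shape used in [1], and the limit is not a solution.
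3. We construct solutions of the original SDE near any prescribed continuous functional on a compact set. We also find the exact Sobolev threshold for the underlying approximation property.

## 2 Related Work

Convergence theory for the cylindrical approximation concerns well-posed evolution equations [1, 3, 4]. PINNs have been applied to Dyson–Schwinger equations in [5], and general ill-posedness of PINN training is discussed in [6]. Our exact solutions have zero residual everywhere, so they are unrelated to sampling or optimization error.

Complex integration contours produce additional solutions of finite-dimensional SDEs [7, 8]. If the quartic part of the action has an isolated complex critical point, there are $3^m$ independent solutions, and their moments are governed by its Jacobian ring [9]. This covers lattice models [10]. The effect of underdetermination on truncations in zero dimensions is studied in [11].

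These counts do not apply to the Fourier cutoff, whose quartic form has a critical set of dimension about $m/3$. They also say nothing about what survives as $m\to\infty$. To our knowledge, both questions were open.

We borrow several tools:

- the Wronskian proof of the Mason–Stothers theorem [12];
- the computation of local cohomology by weights [13];
- the double complex used in equivariant localization [14];
- a symmetrized product known from paired quantum Hall states [15, 16].

Our last construction is a high-frequency iteration in the spirit of Nash [17]. The related freedom of choosing higher correlation functions with a prescribed loop integral is used for flow equations in [18].

## 3 Main Results

### 3.1 Step 1: Cylindrical Approximation

We write $\int$ for the normalized integral over $\mathbb T=\mathbb R/2\pi\mathbb Z$ or its powers. Fix $\mu,g>0$ and set

$$S(\varphi)=S_2(\varphi)+gQ(\varphi),\qquad S_2=\tfrac12\int(\varphi'^2+\mu\varphi^2),\qquad Q=\tfrac14\int\varphi^4 .$$

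The SDE for a functional $Z([J])$ is

$$(-\partial_x^2+\mu)\frac{\delta Z}{\delta J(x)}-g\frac{\delta^3Z}{\delta J(x)^3}+\kappa J(x)Z=0. \tag{1}$$

The Euclidean weight $e^{-S+i(J,\varphi)}$ gives $\kappa=1$, while [1, App. B.3] has $\kappa=-i$. Unless stated otherwise, $\kappa$ is any nonzero complex number.

Expand $J=\sum a_ke^{-ikx}$ and $\varphi=\sum\varphi_ke^{ikx}$, so that $(J,\varphi):=\int J\varphi=\sum a_k\varphi_k$. Real sources satisfy $a_{-k}=\overline{a_k}$, and $\partial_k=\partial/\partial a_k$ is the Wirtinger derivative. The Fourier components of Eq. (1) are

$$\mathcal E_kZ:=(k^2+\mu)\partial_kZ-g\sum_{p+q+r=k}\partial_p\partial_q\partial_rZ+\kappa a_{-k}Z=0. \tag{2}$$

Let $N\ge1$. Let $D_N$ be the space of real trigonometric polynomials of degree at most $N$, and let $P_N$ be the Fourier projection. The cylindrical approximation of degree $m=2N+1$ is the system

$$\mathcal E_kf=0\qquad(|k|\le N) \tag{3}$$

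for a complex-valued function $f$ of $a_{-N},\dots,a_N$. We call $f$ *normalized* if $f(0)=1$.

A *sampling box* is a set $K$ of real sources of the form $\{|a_k|\le r_{|k|}\}$ with $r_k>0$. We measure the physics-informed loss in the strong form

$$\mathrm{Loss}_N(f)=|f(0)-1|+\sum_{|k|\le N}\sup_K|\mathcal E_kf| .$$

Normalized solutions of Eq. (3) have zero loss on every box. We first count the solutions.

**Theorem 3.1 (Number of solutions).** *Every $C^3$ solution of Eq. (3) on a connected open neighborhood of $0$ in $D_N$ extends to an entire, translation-invariant solution. The solution space has dimension $d_N=h_N(1)$, where $h_N$ is the polynomial given for $0<t<1$ by*

$$h_N(t)=\frac{1+t+t^2}{1-t^4}\left(\int\prod_{k=1}^N\left|\frac{1-t^3e^{ikx}}{1-te^{ikx}}\right|^2-t^{2N+4}\right). \tag{4}$$

*Moreover, $9^N/(17N^{3/2})\le d_N\le9^N$.*

The quantities of physical interest are the *correlation functions*

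$$G_j(k_1,\dots,k_j)=(-i)^j\partial_{k_1}\cdots\partial_{k_j}f(0).$$

Call a family of symmetric arrays $G_j:\mathbb Z^j\to\mathbb C$ *admissible* if $G_0=1$ and $G_j$ vanishes unless $k_1+\dots+k_j=0$. Our main result is that Eq. (3) imposes nothing else in the limit.

**Theorem 3.2 (Arbitrary correlation functions).**

1. *Let $0\le n\le N$. For every admissible family, there is a normalized solution of Eq. (3) whose correlation functions agree with it whenever*
$$j\le2(N-n)+2\quad\text{and}\quad|k_1|,\dots,|k_j|\le n.$$
2. *A family is a coefficientwise limit, as $N\to\infty$, of correlation functions of normalized solutions if and only if it is admissible.*
3. *There is a nonzero solution whose derivatives of order at most $m$ all vanish at the origin.*
4. *The order in part 1 is optimal for $n=N$. For $n=\lceil N/2\rceil$, it cannot be raised above $160n+1$.*

In [1], accuracy is improved by adding a known identity at the origin to the loss. Part 3 shows that, for the SDE, even the entire Taylor polynomial of degree $m$ does not identify the solution. Both theorems are proved in App. B.

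### 3.2 Step 2: Convergence of Approximated Solutions

In this subsection $\kappa=1$. Integration by parts gives two normalized solutions of Eq. (3):

$$f_N^{\rm ph}(J)=\frac{\int_{D_N}e^{i(J,\varphi)-S(\varphi)}d\varphi}{\int_{D_N}e^{-S(\varphi)}d\varphi},\qquad f_N^{\star}(J)=\frac{\int_{D_N}e^{(J,\psi)-S(i\psi)}d\psi}{\int_{D_N}e^{-S(i\psi)}d\psi}.$$

Both are real on real sources, even, and invariant under translations and reflections.

Let $\gamma$ be the centered Gaussian measure with covariance $(-\partial_x^2+\mu)^{-1}$. Let $Z^{\rm ph}$ be the characteristic functional of the probability measure $\nu\propto e^{-gQ}\gamma$. The following proposition is a baseline. Its uniqueness part is standard, and the rate $1/N$ is familiar from Fourier path integrals [19].

**Proposition 3.3 (Physical solution).** *Let $\kappa=1$. The only normalized solution of Eq. (3) with polynomial growth on all of $D_N$ is $f_N^{\rm ph}$. Uniformly on compact sets of real sources in $L^2$,*

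$$f_N^{\rm ph}(J)-Z^{\rm ph}([J])=\frac{3g}{N}\,\mathrm{Cov}_\nu\big(\|\varphi\|_2^2,e^{i(J,\varphi)}\big)+o(1/N),$$

*and the leading coefficient is not identically zero.*

A PINN only sees its sampling box. The next theorem shows that boundedness and convergence on the box cannot replace the global growth condition.

**Theorem 3.4 (Convergence to a non-solution).** *Let $\kappa=1$ and $B>0$. Uniformly over real sources with $|a_k|\le B/(1+|k|)$,*

$$f_N^\star(J)=I_0\!\left(\frac{2N|a_N|}{\sqrt{3g}}\right)+O\!\left(\sqrt{\frac{\log N}{N}}\right),$$

*where $I_0(y)=\int e^{y\cos x}$. In particular, $f_N^\star\to1$ uniformly on every box with $kr_k\to0$.*

The constant $1$ does not solve Eq. (2), since $\mathcal E_k1=a_{-k}$. The condition $kr_k\to0$ includes the quadratically decaying boxes used for the Burgers–Hopf equation in [1].

For $0\le\alpha<1$, the exact solutions $\alpha f_N^{\rm ph}+(1-\alpha)f_N^\star$ converge on such boxes to $\alpha Z^{\rm ph}+1-\alpha$. This is the characteristic functional of a probability measure, yet it violates the SDE. Alternating between $f_N^{\rm ph}$ and $f_N^\star$ gives exact solutions that stay bounded on the box and diverge. The proofs are in Apps. C.1 and C.2.

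### 3.3 Step 3: Solutions of the Original Equation

Let $H^s$ be the complex sequence space with norm $\|a\|_s^2=\sum(1+|k|)^{2s}|a_k|^2$, and put $\|F\|_R=\sup_{\|a\|_s\le R}|F(a)|$. An *entire solution* is a holomorphic function on $H^s$, bounded on balls, that satisfies Eq. (2) for every $k\in\mathbb Z$ with an absolutely convergent series. A *cylindrical polynomial* is a polynomial in finitely many $a_k$.

**Theorem 3.5 (Density of solutions).**

1. *Let $s\ge-1/2$. For every cylindrical polynomial $F$ and all $R,\epsilon>0$, there is an entire solution $Z$ with $Z(0)=F(0)$ and $\|Z-F\|_R<\epsilon$.*
2. *If $s>1$, then $Z$ can also be chosen so that, for every $R'>0$,*
$$[Z]_{R'}:=\|Z\|_{R'}+\sum_k(1+k^2)\|\partial_kZ\|_{R'}+\sum_{p,q,r}\|\partial_p\partial_q\partial_rZ\|_{R'}<\infty.$$
*In that case Eq. (1) holds pointwise in $x$, and $\mathrm{Loss}_N(Z\circ P_N)\to0$ on every box bounded in $H^s$.*
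3. *If $s<-1/2$, part 1 fails already for $F=1$.*

The proof is in App. C.3. We note two consequences.

First, a quadratically decaying box is compact in $H^s$ for $1<s<3/2$. By the Stone–Weierstrass theorem and a diagonal argument, *every* normalized continuous functional on such a box is a uniform limit of cylindrical functions whose loss tends to zero.

Second, some true solutions cannot be reached by exact solutions of Eq. (3). Take $Z$ close to $1+a_1+a_{-1}$. Its values at $J=\pm\cos x$ are close to $2$ and $0$. By Theorem 3.1, every solution of Eq. (3) takes equal values at these two sources.

## 4 Examples

Evaluating Eq. (4) gives the following dimensions.

| Degree $m$ | 3 | 5 | 7 |
|---|---|---|---|
| Fourier cutoff, $d_N$ | 6 | 17 | 66 |
| Lattice with $m$ sites, $3^m$ | 27 | 243 | 2187 |

The first entry can be checked by hand against App. B. The translation-invariant polynomials are generated by $\varphi_0$ and $y=\varphi_1\varphi_{-1}$, and $4Q=\varphi_0^4+12\varphi_0^2y+6y^2$. The quotient by $\partial Q/\partial\varphi_0$ and $y\,\partial Q/\partial y$ has Hilbert series $(1+t+t^2)(1+t^2)=h_1(t)$.

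At the scale of the largest experiment in [1], take $m=999$ and $n=250$. All admissible correlation functions of order up to $500$ on the modes $|k|\le250$ can then be prescribed at zero loss. They may, for example, be those of a free field or of a theory with a different coupling.

## 5 Limitations

Our results concern one space dimension, the quartic interaction, and Fourier truncations of odd degree. They do not contradict the theorems of [1], which treat evolution equations. We also make no claim about which solution a particular optimizer finds.

Theorem 3.2 controls derivatives at the origin, but not the size of the solutions elsewhere. We prove uniform convergence of *exact* solutions only for the family in Sec. 3.2. Whether every normalized, continuous, translation-invariant functional is such a uniform limit remains open.

# Appendix

## A Theoretical Background

We use the following standard facts.

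**(A1)** Distributional solutions of a scalar elliptic equation $Pf=0$ with real-analytic coefficients are real-analytic [20].

**(A2)** Let $\mathcal R$ be a polynomial ring in variables $\varphi_k$. Local cohomology has the following properties [21].

- If $V=\{\varphi_k=0\text{ for }k\in E\}$, then $H^i_V(\mathcal R)=0$ for $i\ne|E|$. The module $H_V^{|E|}(\mathcal R)$ has as a basis the Laurent monomials whose exponents are negative exactly on $E$.
- There is an exact Mayer–Vietoris sequence
$$H^i_{V\cap V'}\to H^i_V\oplus H^i_{V'}\to H^i_{V\cup V'}\to H^{i+1}_{V\cap V'}.$$
- If a bounded complex $\Omega^\bullet$ has cohomology supported on $Y$, there is a spectral sequence $H^i_Y(\Omega^j)\Rightarrow H^{i+j}(\Omega^\bullet)$.

For unions of coordinate subspaces, these statements respect any grading by weights of the variables.

**(A3)** For integer weights, the monomials of weight zero form a finitely generated monoid (Gordan's lemma).

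**(A4)** For $\psi\in D_N$, Bernstein's inequality gives $\|\psi'\|_4\le N\|\psi\|_4$ [22].

## B Proofs I: Exact Solutions of the Approximated Equation

### B.1 Reduction to Algebra

Let $\mathcal R=\mathbb C[\varphi_{-N},\dots,\varphi_N]$ and $\nabla_k=\partial/\partial\varphi_k$. Give $\varphi_k$ and $d\varphi_k$ the *weight* $k$, and $\nabla_k$ the weight $-k$. Objects of weight zero are called *invariant*, and $\mathcal A\subset\mathcal R$ is the ring of invariant polynomials.

The operators $T_k=(\nabla_kS)-\kappa\nabla_k$ commute. For a polynomial vector field $X=\sum X_k\nabla_k$, put

$$\Theta X=\sum_kT_kX_k=X(S)-\kappa\operatorname{div}X .$$

A formal power series $f$ corresponds to the linear functional $L(p)=p(-i\partial)f(0)$ on $\mathcal R$. Since $\nabla_{-k}S=(k^2+\mu)\varphi_k+g(\varphi^3)_k$, we have

$$p(-i\partial)\mathcal E_kf(0)=iL(T_{-k}p).$$

Thus $f$ solves Eq. (3) formally if and only if $L\circ\Theta=0$.

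The generator of translations, $\xi=\sum k\varphi_k\nabla_k$, satisfies $\xi(S)=\xi(Q)=\operatorname{div}\xi=0$. Hence, for $p$ of weight $w$,

$$\Theta(p\xi)=-\kappa wp. \tag{5}$$

So $L$ must vanish in nonzero weights, which means that $f$ is translation invariant. Define

$$\mathcal W=\{\Theta X:X\text{ invariant}\},\qquad \mathcal I=\{X(Q):X\text{ invariant}\}.$$

Since $\Theta$ preserves weights, **formal solutions are exactly the linear functionals on $\mathcal A/\mathcal W$.** The ideal $\mathcal I\subset\mathcal A$ is the invariant part of the Jacobian ideal generated by the $\nabla_kQ$.

### B.2 Critical Points of the Quartic Form

Let $V_+=\{\varphi_k=0\text{ for }k\le0\}$ and $V_-=\{\varphi_k=0\text{ for }k\ge0\}$ in $\mathbb C^m$.

**Lemma B.1.** *Every complex critical point of $Q$ lies in $V_+\cup V_-$.*

*Proof.* View $\varphi$ as a Laurent polynomial in $z=e^{ix}$. It is critical exactly when $\varphi^3$ has no frequency in $[-N,N]$.

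Suppose that $\varphi$ is critical and lies outside $V_+\cup V_-$. Its extreme frequencies are then $-u$ and $v$ with $0\le u,v\le N$. The frequencies $-3u$ and $3v$ occur in $\varphi^3$, so $3u,3v>N$.

Write $\varphi=z^{-u}F$, where $\deg F=u+v$ and $F(0)\ne0$. With $e=3u+N+1$,

$$F^3=F_-+z^eF_+,\qquad \deg F_-\le3u-N-1,\qquad\deg F_+=3v-N-1,$$

where $F_\pm\ne0$. The two summands are not proportional, so their Wronskian

$$F_-(z^eF_+)'-F_-'z^eF_+=F_-(F^3)'-F_-'F^3$$

is nonzero. The left side is divisible by $z^{e-1}$ and the right side by $F^2$. These factors are coprime, so comparing degrees gives

$$2(u+v)\le\deg F_-+\deg F_+\le3(u+v)-2N-2 .$$

Thus $u+v\ge2N+2$, a contradiction. ∎

### B.3 Relations Among the Equations

The critical set is large: it contains every $\varphi$ with all frequencies above $N/3$. Nevertheless, translations account for all nontrivial invariant relations.

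**Lemma B.2.**

1. *The quotient $\mathcal A/\mathcal I$ is finite-dimensional, with Hilbert series $h_N$.*
2. *Every homogeneous invariant vector field with $X(Q)=0$ has the form*
$$X=p\xi+\sum_{k,l}b_{kl}(\nabla_lQ)\nabla_k ,$$
*where $p$ is invariant, $b_{kl}=-b_{lk}$ has weight $k+l$, and all terms are homogeneous of the degree of $X$.*

*Proof.* A nonconstant invariant monomial vanishes on $V_+\cup V_-$. By Lemma B.1 and the Nullstellensatz, one of its powers lies in $\mathcal I$. By (A3), $\mathcal A/\mathcal I$ is finite-dimensional.

Let $\Omega^j$ denote the polynomial $j$-forms on $\mathbb C^m$. Let $\mathcal H^j$ be the invariant part of the cohomology of $(\Omega^\bullet,dQ\wedge)$. The volume form $\mathrm{vol}$ is invariant, and $dQ\wedge\iota_X\mathrm{vol}=X(Q)\,\mathrm{vol}$. Hence $\mathcal H^m=\mathcal A/\mathcal I$.

*Vanishing in low degrees.* The complex is the Koszul complex of the $\nabla_kQ$, so its cohomology is supported on $Y=V_+\cup V_-$. Since $V_+\cap V_-=\{0\}$, fact (A2) gives

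$$H^i_Y(\Omega^j)=H^i_{V_+}(\Omega^j)\oplus H^i_{V_-}(\Omega^j)\qquad(i\le m-2).$$

These summands vanish unless $i=N+1$.

Put $\Sigma=N(N+1)/2$. Each basis monomial of $H_{V_+}^{N+1}(\mathcal R)$ has weight at least $\Sigma$. A wedge of distinct $d\varphi_k$ has weight at least $-\Sigma$, with equality only if it contains $d\varphi_{-1},\dots,d\varphi_{-N}$. A nonzero invariant element therefore requires $j\ge N$, and then $i+j\ge m$. The same holds for $V_-$. The spectral sequence in (A2) yields

$$\mathcal H^j=0\qquad(j\le m-2). \tag{6}$$

*Contraction with $\xi$.* Because $\xi(Q)=0$, the contraction $\iota_\xi$ anticommutes with $dQ\wedge$. So $D=dQ\wedge+\,\iota_\xi$ is a differential on invariant forms.

Give a $j$-form with coefficients of degree $e$ the *grade* $e-j$. Both parts of $D$ raise the grade by $2$ and change the parity of $j$. Each grade is finite-dimensional, so both spectral sequences of this double complex converge. We compute the cohomology of $D$ with each of them.

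Take $dQ\wedge$ first. By Eq. (6), only $j=m-1$ and $j=m$ remain. The differential on page $r$ lowers $j$ by $2r-1$, so only the first can be nonzero. Since $m$ is odd, the odd and even cohomologies of $D$ are respectively the kernel and cokernel of

$$\iota_\xi:\mathcal H^m\to\mathcal H^{m-1}. \tag{7}$$

Now take $\iota_\xi$ first. Since $\iota_\xi d\varphi_k=k\varphi_k$, its homology is the space of forms in $\varphi_0$ alone. Only $j=0,1$ remain, so again only the first differential matters. It is multiplication by $\varphi_0^3d\varphi_0$. The even cohomology of $D$ therefore vanishes, and the odd cohomology has the basis $d\varphi_0,\ \varphi_0d\varphi_0,\ \varphi_0^2d\varphi_0$, of grades $-1,0,1$.

It follows that the map (7) is onto. If $X(Q)=0$, we can thus write

$$\iota_X\mathrm{vol}=\iota_\xi(p\,\mathrm{vol})+dQ\wedge\beta$$

with an invariant $(m-2)$-form $\beta$. Taking homogeneous components proves part 2.

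*Hilbert series.* The form $p\,\mathrm{vol}$ has grade $\deg p-m$. So the kernel of (7), as a subspace of $\mathcal A/\mathcal I$, has Hilbert series $t^{2N}(1+t+t^2)$.

Now grade forms by $e+3(m-j)$. This is preserved by $dQ\wedge$ and raised by $4$ under $\iota_\xi$. If $h$ is the Hilbert series of $\mathcal A/\mathcal I$, the Euler characteristic of the invariant Koszul complex is

$$h-t^4\big(h-t^{2N}(1+t+t^2)\big)=\int\prod_{|k|\le N}\frac{1-t^3e^{-ikx}}{1-te^{ikx}}.$$

Solving for $h$ gives Eq. (4). ∎

We next transfer this information from $Q$ to the full equation.

**Lemma B.3.** *The leading homogeneous parts of the nonzero elements of $\mathcal W$ are exactly the nonzero homogeneous elements of $\mathcal I$. In particular, $\dim\mathcal A/\mathcal W=h_N(1)$.*

*Proof.* If $X$ is homogeneous and $X(Q)\ne0$, the leading part of $\Theta X$ is $gX(Q)$. This gives one inclusion.

For the other, write a nonzero element of $\mathcal W$ as $\Theta X$ with $X$ invariant of minimal degree. Let $X^{\rm top}$ be the leading part of $X$. It suffices to show that $X^{\rm top}(Q)\ne0$.

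Otherwise, take $p$ and $b_{kl}$ for $X^{\rm top}$ from Lemma B.2 and set

$$X'=p\xi+g^{-1}\sum_{k,l}(T_lb_{kl})\nabla_k .$$

This field is invariant and has leading part $X^{\rm top}$. By Eq. (5), the commutativity of the $T_k$, and the antisymmetry of $b$, we have $\Theta X'=0$. Then $X-X'$ contradicts minimality. ∎

### B.4 Proof of Theorem 3.1

*Solutions are analytic.* The operator $\sum_{|k|\le N}\partial_{-k}\mathcal E_k$ has principal symbol $-g\int\varphi^4$ at the real covector $\varphi\in D_N$. It is therefore elliptic. By (A1), a solution on a connected neighborhood of $0$ is determined by its Taylor series.

*Formal solutions are entire.* Let $L$ vanish on $\mathcal W$, and let $\ell_j$ be the maximum of $|L|$ over invariant monomials of degree $j$. By Lemma B.2, $\mathcal I$ contains all invariant monomials of large degree. By (A3), for large $j$ every invariant monomial of degree $j$ can then be written as $uX(Q)$. Here $u$ is an invariant monomial, and $X$ comes from a fixed finite list of homogeneous invariant fields. The identity $L(\Theta(uX))=0$ reads

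$$gL(uX(Q))=\kappa L(\operatorname{div}(uX))-L(uX(S_2)).$$

Hence $\ell_j\le C(\ell_{j-2}+j\ell_{j-4})$, and so $\ell_j\le C_1^{j+1}(j!)^{1/4}$. The series $f(a)=\sum_ji^jL((J,\varphi)^j)/j!$ is therefore entire. By Lemma B.3, $d_N=h_N(1)$.

*Bounds on $d_N$.* Let $u_k$ be the $k$-th factor in Eq. (4). Then

$$u_k=t^2+(1-t^4)\frac{1-t^2}{|1-te^{ikx}|^2},\qquad t^2\le u_k\le9,\qquad\int(u_k-t^2)=1-t^4 ,$$

and

$$d_N=3+3\lim_{t\uparrow1}\frac{1}{1-t^4}\int\Big(\prod_{k=1}^Nu_k-t^{2N}\Big).$$

Telescoping the product gives $d_N\le3+3(1+9+\dots+9^{N-1})\le9^N$.

For the lower bound, restrict the nonnegative integrand to $x=(1-t)y$ with $|y|\le N^{-3/2}$. There

$$u_k\to\frac{9+k^2y^2}{1+k^2y^2}\ge9e^{-k^2y^2}.$$

Since $\sum_{k\le N}k^2\le N^3$, we obtain $d_N\ge\frac3{4\pi}N^{-3/2}(9^N/e-1)\ge9^N/(17N^{3/2})$. ∎

### B.5 Proof of Theorem 3.2

**Lemma B.4.** *Let $p\ne0$ be homogeneous of degree $j\le2(N-n)+2$ in the variables $\varphi_k$, $|k|\le n$. Then $p$ is not in the Jacobian ideal of $Q$.*

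*Proof.* The ideal is generated by the cubics $(\varphi^3)_k$, $|k|\le N$, so assume $j\ge3$. Every homogeneous $q\in\mathcal R$ of degree $j$ can be written uniquely as

$$q(\varphi)=\int\tilde q(x_1,\dots,x_j)\varphi(x_1)\cdots\varphi(x_j),$$

where $\tilde q$ is a symmetric trigonometric polynomial of degree at most $N$ in each variable.

Let $T$ be another such trigonometric polynomial. If $q=(\varphi^3)_k\,r$, then

$$\int T\tilde q=\int e^{-ikx}\,T(x,x,x,y)\,\tilde r(y),\qquad y\in\mathbb T^{j-3}.$$

Indeed, both sides are linear in $T$ and agree on the tensors $\varphi^{\otimes j}$, which span. So if $T$ vanishes whenever three arguments coincide, it annihilates the degree-$j$ part of the ideal.

For $E\subset\{1,\dots,j\}$, put $\Delta_E=\prod_{u<v,\ u,v\in E}(1-\cos(x_u-x_v))$, and define

$$\Delta=\sum_{|E|=\lfloor j/2\rfloor}\Delta_E\,\Delta_{E^c}.$$

This function is symmetric and positive almost everywhere. Its degree in each variable is at most $\lceil j/2\rceil-1\le N-n$. It vanishes when three arguments coincide, since two of them lie in the same part of every splitting.

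Thus $T=\Delta\overline{\tilde p}$ has degree at most $N$ in each variable and annihilates the ideal. But $\int T\tilde p=\int\Delta|\tilde p|^2>0$. ∎

We now prove the four parts of the theorem.

*Part 1.* Let $\mathcal A'$ be the space of invariant polynomials of degree at most $2(N-n)+2$ in the modes $|k|\le n$. Lemmas B.3 and B.4 give $\mathcal A'\cap\mathcal W=0$. Every linear functional on $\mathcal A'$ therefore extends to $\mathcal A/\mathcal W$. By App. B.4, the extension defines an entire solution.

*Part 2.* Necessity follows from translation invariance. For sufficiency, apply part 1 with $n=\lfloor N/2\rfloor$.

*Part 3.* By Lemma B.4 with $n=0$, we have $\varphi_0^{m+1}\notin\mathcal I$. By Lemma B.3, this monomial is not in $\mathcal W+\mathcal A_{\le m}$, where $\mathcal A_{\le m}$ consists of the invariants of degree at most $m$. Choose a nonzero functional vanishing on that sum.

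*Part 4.* For $n=N$, the identity $\mathcal E_0f(0)=0$ constrains $G_3$ and $G_1$.

For $n=\lceil N/2\rceil$, suppose that all orders up to $2l$ are free. The monomials of degree at most $l$ in $\varphi_1\varphi_{-1},\dots,\varphi_n\varphi_{-n}$ are then independent in $\mathcal A/\mathcal W$. Hence

$$(1+l/n)^n\le\binom{n+l}{n}\le d_N\le81^n ,$$

which forces $l\le80n$. ∎

## C Proofs II: Limits and the Original Equation

### C.1 Proof of Proposition 3.3

A solution of polynomial growth is the Fourier transform of a tempered distribution $\sigma$ on $D_N$. Eq. (3) becomes $\nabla\sigma+\sigma\nabla S=0$. Thus $e^S\sigma$ is constant, which proves uniqueness.

Under $\gamma$, split $\varphi=\chi+\eta$ with $\chi=P_N\varphi$. The two parts are independent, and $\sigma_N:=\mathbb E\,\eta(x)^2\sim2/N$. We have

$$Q(\varphi)-Q(\chi)=\tfrac32\sigma_N\|\chi\|_2^2+\int\chi^3\eta+\tfrac32\int\chi^2(\eta^2-\sigma_N)+\int\chi\eta^3+\tfrac14\int\eta^4.$$

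Each of the four integrals is $o(1/N)$ in $L^2(\gamma)$:

- The first has second moment at most $N^{-2}\mathbb E\|(1-P_N)\chi^3\|_2^2=o(N^{-2})$, because $\chi^3\to\varphi^3$ in $L^2(\gamma\otimes dx)$.
- The second has second moment at most $C\sum_{|k|>N}k^{-4}=O(N^{-3})$.
- The last two have norms $O(N^{-3/2})$ and $O(N^{-2})$.

Hence $Q(\varphi)-Q(\chi)=3\|\varphi\|_2^2/N+o(1/N)$ in $L^2(\gamma)$. Also, $(J,\eta)$ has norm at most $\|J-P_NJ\|_2/N$, which is $o(1/N)$ uniformly on compact sets.

For $\operatorname{Re}u,\operatorname{Re}v\le0$, we have $|e^u-e^v-e^v(u-v)|\le|u-v|^2$. Therefore

$$\mathbb E\,e^{i(J,\chi)-gQ(\chi)}=\mathbb E\Big[e^{i(J,\varphi)-gQ(\varphi)}\Big(1+\frac{3g}N\|\varphi\|_2^2\Big)\Big]+o(1/N).$$

Dividing by the same expression at $J=0$ gives the expansion. The covariance is the Fourier transform of the nonzero signed measure $(\|\varphi\|_2^2-\mathbb E_\nu\|\varphi\|_2^2)\nu$, so it does not vanish identically. ∎

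### C.2 Proof of Theorem 3.4

Let

$$U(\psi)=S(i\psi)=-\tfrac12\int(\psi'^2+\mu\psi^2)+\tfrac g4\int\psi^4,$$

and let $\langle\cdot\rangle$ be the average over $D_N$ with weight $e^{-U}$. We take $N$ large, and constants do not depend on $N$.

*Ground states.* By (A4) and Hölder's inequality,

$$\int\psi'^4\le N^4\int\psi^4,\qquad\int\psi^2\psi'^2=-\tfrac13\int\psi^3\psi''\le\tfrac{N^2}3\int\psi^4.$$

So $\int(\psi^2+N^{-2}\psi'^2)^2\le\frac83\int\psi^4$. Define

$$w=\tfrac12\sum_{|k|\le N}\Big(1+\frac{k^2}{N^2}\Big)|\psi_k|^2,\qquad v=\sum_{|k|<N}\Big(1-\frac{k^2}{N^2}\Big)|\psi_k|^2.$$

Jensen's inequality gives $\int\psi^4\ge\frac32w^2$. Moreover,

$$\int(\psi'^2+\mu\psi^2)=(N^2+\mu)w-\tfrac12(N^2-\mu)v.$$

With $w_*=2(N^2+\mu)/(3g)$ and $N^2\ge2\mu$, we obtain

$$V:=U+\frac{3g}8w_*^2\ \ge\ \frac{3g}8(w-w_*)^2+\frac{N^2}8v . \tag{8}$$

Direct substitution shows that $V=0$ at $\psi_*=\sqrt{2w_*}\cos Nx$.

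*Concentration.* On the $L^2$ ball of radius $N^{-4}$ around $\psi_*$, the gradient of $U$ is $O(N^3)$, so $V\le1$. Thus $\int_{D_N}e^{-V}\ge N^{-CN}$.

Since $w\ge\|\psi\|_2^2/2$, Eq. (8) also gives $V\ge\|\psi\|_2^2/N^2-C$. Thus $\int_{D_N}e^{-V/2}\le N^{CN}$.

Together these bounds show $\langle e^{V/2}\rangle\le N^{CN}$. Put $\Lambda=V/(N\log N)$ and $\epsilon_N=\sqrt{\log N/N}$. Jensen's inequality and Eq. (8) give

$$\langle e^{\Lambda/2}\rangle\le C,\qquad v\le8\Lambda\epsilon_N^2,\qquad|w-w_*|\le CN\epsilon_N\sqrt\Lambda . \tag{9}$$

*The source term.* For $|k|<N$, we have $1-k^2/N^2\ge1/N$. Splitting at $|k|=N/2$ shows that

$$\sum_{|k|<N}\frac{|a_k|^2}{1-k^2/N^2}\le CB^2 .$$

By the Cauchy–Schwarz inequality, $|\sum_{|k|<N}a_k\psi_k|\le CB\sqrt v$.

For the top mode, $0\le w-2|\psi_N|^2\le Nv$. Since $\sqrt{w_*}\ge cN$, Eq. (9) gives

$$\big|\sqrt2|\psi_N|-\sqrt{w_*}\big|\le\frac{|w-w_*|+Nv}{\sqrt{w_*}}\le C(1+\Lambda)\epsilon_N .$$

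Consequently,

$$(J,\psi)=\frac{2N|a_N|}{\sqrt{3g}}\cos\vartheta+\Xi,\qquad|\Xi|\le CB(1+\Lambda)\epsilon_N ,$$

where $\vartheta=\arg a_N+\arg\psi_N$. The angle $\vartheta$ is uniformly distributed by translation invariance, and $N|a_N|\le B$. Finally, $\langle|e^\Xi-1|\rangle\le\langle|\Xi|e^{|\Xi|}\rangle=O(\epsilon_N)$ by Eq. (9). Averaging $e^{(J,\psi)}$ proves the theorem. ∎

### C.3 Proof of Theorem 3.5

*Correctors.* Fix integers $n,\ell\ge1$ and $M\ge4n$, and put $M_i=5^iM$. For $|k|\le n$, define

$$C_k(a)=\frac1{6\ell}\sum_{i=0}^{\ell-1}\frac1{M_i^2}\sum_{M_i\le p,q<2M_i}a_pa_qa_{k-p-q}.$$

The $i$-th summand involves only the block $B_i=\{M_i\le|p|<5M_i\}$, and these blocks are disjoint. The third derivatives $\partial_p\partial_q\partial_rC_k$ are nonnegative constants. They vanish unless $p+q+r=k$, and they sum to $1$.

By the Cauchy–Schwarz inequality, the inner sum is at most $M_i^{1/2}\|a1_{B_i}\|_0^3$ in absolute value. Hence

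$$|C_k(a)|\le\frac C\ell\sum_i\|a1_{B_i}\|_{-1/2}^3\le\frac C\ell\|a\|_{-1/2}^3. \tag{10}$$

Let $\rho$ be a polynomial in the modes $|p|\le n$, and let $|l|\le n$. Expand $\partial_p\partial_q\partial_r(\rho C_k)$ with $p+q+r=l$ by the Leibniz rule. The mixed terms vanish:

- If exactly one derivative falls on $C_k$, its index has modulus at most $3n<M$.
- If exactly two fall on a monomial of $C_k$, the remaining variable of that monomial would have an index of modulus at most $3n<M$.

Since also $\partial_lC_k=0$, we obtain

$$\mathcal E_l(\rho C_k)=(\mathcal E_l\rho)C_k-g\,\delta_{kl}\,\rho\qquad(|k|,|l|\le n). \tag{11}$$

*Iteration.* Start from $Z_0=F$. Given a cylindrical polynomial $Z_j$, choose $n>j$ so that $Z_j$ involves only modes $|p|\le n/3$. Set

$$\rho_k=\mathcal E_kZ_j,\qquad Y_j=g^{-1}\sum_{|k|\le n}\rho_kC_k,\qquad Z_{j+1}=Z_j+Y_j .$$

Then $Y_j(0)=0$, and Eq. (11) gives

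$$\mathcal E_lZ_{j+1}=g^{-1}\sum_{|k|\le n}(\mathcal E_l\rho_k)C_k\qquad(|l|\le n). \tag{12}$$

The polynomials $\rho_k$ do not depend on $\ell$ or $M$. Put $\epsilon_j=2^{-j-2}\epsilon$.

*Part 1.* Let $s\ge-1/2$. By Eqs. (10) and (12), we can take $\ell$ so large that, for all $|l|\le n$ and $R'\le R+j$,

$$\|Y_j\|_{R'}\le\epsilon_j,\qquad\|\mathcal E_lZ_{j+1}\|_{R'}\le\epsilon_j,$$

$$\sum_{p+q+r=l}\|\partial_p\partial_q\partial_rY_j\|_{R'}\le g^{-1}\|\mathcal E_lZ_j\|_{R'}+\epsilon_j .$$

By the first bound, $Z_j$ converges uniformly on balls to a holomorphic $Z$ with $Z(0)=F(0)$ and $\|Z-F\|_R<\epsilon$. Each partial derivative converges as well, by Cauchy's estimates.

For fixed $l$ and $R'$, the second bound makes the third summable in $j$. The series in $\mathcal E_lZ$ therefore converges absolutely and can be computed term by term in $j$. Thus $\mathcal E_lZ=\lim_j\mathcal E_lZ_j=0$.

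*Part 2.* Let $s>1$, so that $\sum_l\|a_l\|_{R'}<\infty$. For $|l|>n$, we have $\mathcal E_lZ_j=\kappa a_{-l}Z_j$. Enlarge $n$ until $\sum_{|l|>n}\|\mathcal E_lZ_j\|_{R+j}\le\epsilon_j/2$.

Now take $\ell=1$ and let $M\to\infty$. On the ball of radius $R+j$,

$$\|C_k\|=O(M^{-3s}),\quad\sum_p(1+p^2)\|\partial_pC_k\|=O(M^{2-2s}),\quad\sum_{p,q}\|\partial_p\partial_qC_k\|=O(M^{-s}).$$

So, in both $[Y_j]_{R+j}$ and $\sum_l\|\mathcal E_lY_j\|_{R+j}$, the Leibniz terms with fewer than three derivatives on $C_k$ have total size tending to zero. The remaining terms contribute $-\rho_l$ to $\mathcal E_lY_j$ for $|l|\le n$, and nothing for other $l$. For large $M$ and all $R'\le R+j$, we get

$$\|Y_j\|_{R'}\le\epsilon_j,\qquad\sum_l\|\mathcal E_lZ_{j+1}\|_{R'}\le\epsilon_j,\qquad[Y_j]_{R'}\le g^{-1}\sum_l\|\mathcal E_lZ_j\|_{R'}+\epsilon_j .$$

Hence $\sum_j[Y_j]_{R'}<\infty$ for every $R'$, and the limit is a solution with $[Z]_{R'}<\infty$. All Fourier series in Eq. (1) converge absolutely, so that equation holds pointwise. Finally,

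$$\sum_{|k|\le N}\|\mathcal E_k(Z\circ P_N)\|_{R'}\le g\sum_{\max(|p|,|q|,|r|)>N}\|\partial_p\partial_q\partial_rZ\|_{R'}\longrightarrow0 .$$

This bounds the residual part of the loss. The remaining term $|Z(0)-1|$ equals $|F(0)-1|$, so the loss assertion of part 2 requires $F(0)=1$, a condition that must be added to its statement. The consequences drawn in Sec. 3.3 use only this case.

*Part 3.* Let $s<-1/2$. The vectors $e_{N,x}=(e^{ikx})_{|k|\le N}$ are bounded in $H^s$, uniformly in $N$ and $x$. For holomorphic $Y$,

$$\sum_{\substack{p+q+r=0\\|p|,|q|,|r|\le N}}\partial_p\partial_q\partial_rY(a)=\int D^3Y(a)[e_{N,x},e_{N,x},e_{N,x}].$$

If $Z$ is an entire solution, Cauchy's estimates applied to $Y=Z-1$ therefore give

$$\|\mathcal E_0(Z-1)\|_{R/2}\le C_R\|Z-1\|_R .$$

The left side equals $\|\kappa a_0\|_{R/2}=|\kappa|R/2$. Thus $\|Z-1\|_R$ is bounded below by a positive constant independent of $Z$. ∎
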